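# Ambiguity in Blind Compressed Sensing Using Sparsifying Transforms, with Uniform Guarantees and Sampling Thresholds for MRI

Claude

*Autonomous unpublished manuscript*

**Abstract.** Blind compressed sensing reconstructs an image from undersampled k-space while learning a transform or dictionary that sparsifies its overlapping patches. We ask how many k-space values a perfect fit of this kind can get wrong. For images with $N$ pixels, patches with $n$ pixels, and codes with $s\ge N$ nonzeros in total, the answer has two thresholds. Up to order $(s/n)\log N$ random samples, the undetermined fraction of k-space decays exponentially in the number of samples. Beyond that point, the number of undetermined values falls to the scale $\sqrt N$ of k-space lines. With order $(s/\sqrt n)\log N$ samples, it is bounded in terms of the patch model alone, and on large grids of prime side it is at most $2s/N$. These bounds hold for all images and all transforms or overcomplete dictionaries simultaneously. Both thresholds are optimal up to constants for random masks on dyadic grids, and no design of the mask lowers the second below order $s/\sqrt n$. Images that vanish on a thin margin of the field of view are determined exactly at the first threshold.

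## 1. Introduction

Image models adapted to the measured data are widely used in magnetic resonance imaging (MRI). Adaptation enlarges the set of images that can explain the data, because every competing image may bring its own model. In this work, we measure how far apart two such explanations can be. We first recall the model and the known uniqueness results, and then describe our contributions.

### 1.1. Blind Compressed Sensing with Overlapping Patches

Ravishankar and Bresler [1] proposed to estimate an image jointly with a square transform that sparsifies all its overlapping patches, under one sparsity budget $s$. Their earlier method [2] uses a synthesis dictionary instead. They proved convergence of their algorithms to the set of critical points. They also showed that an exactly sparse image is *a* global minimizer when the data are noiseless, and left open what the other minimizers are.

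Standard compressed sensing does not settle this. An image in the model has at most $s$ nonzero pixels, but $s\approx 2N$ in the experiments of [1]. One can pass to nonoverlapping patches and reduce the sparsity to $s/n$. However, patch atoms can have squared coherence $n$ with the Fourier basis, so coherence-based bounds [3] again call for more than $s$ samples.

### 1.2. Prior Uniqueness Results

Gleichman and Eldar [4] measure many signals with one matrix and obtain uniqueness under structural restrictions on the basis. Later works [5, 6] measure different signals with different matrices. In particular, Aghagolzadeh and Radha [6] treat overcomplete dictionaries, using Gaussian measurements and random codes. Such measurements of individual patches are unavailable in MRI.

Tachella, Chen, and Davies [7] study general low-dimensional models. They show that invariance under a group cannot identify the model when the measurement operator is equivariant, as a k-space mask is for translations. Saligrama and Zhao [8] recover well-separated spikes driving an unknown autoregressive filter of fixed order, from random Toeplitz measurements. Batenkov, Romano, and Elad [9] analyze the constraints created by patch overlap when the dictionary is known.

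We know of no earlier guarantee that covers the whole model of [1] or [2] under Fourier sampling when $s\ge N$.

### 1.3. Contributions

#### 1.3.1. Highlights

Define the *ambiguity* of a mask as the largest number of Fourier coefficients in which two model images with the same samples can differ. Let $K$ be the number of atoms, so that $K=n$ for a transform. The following table summarizes our bounds for a random mask with about $m$ points. Sections 3 and 4 give the precise hypotheses.

| Samples | Ambiguity is at most | Ambiguity is at least |
|---|---|---|
| $\frac sn\log K\lesssim m\lesssim\frac sn\log N$ | $Ne^{-cmn/s}$ | $\frac12Ne^{-4mn/s}$ on dyadic grids |
| $m\gtrsim\frac sn\log N$ | $O\big(\frac{s\log N}{m\sqrt n}\sqrt N\big)+n^2K$ | $\frac12\big\lfloor\frac{s}{3m\sqrt n}\big\rfloor\sqrt N$ |
| $m\gtrsim\frac s{\sqrt n}\log N$ | $n^{3/2}K$, and $\lfloor 2s/N\rfloor$ on large prime grids | $2\lfloor s/N\rfloor$ |

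The last two lower bounds hold for arbitrary masks. The upper bounds assume no randomness or genericity of the image, and no incoherence or spark condition on the dictionary.

The main idea is to apply Prony's method to the *difference* of two solutions, with the roles of image and k-space exchanged. A difference with $T$ nonzero Fourier coefficients can be decoded from a window of $4T$ pixels. On so small a window, the patch model has few parameters. Hence few sets of size $T$ can occur as the spectrum of a difference, and a random mask meets all of them.

Several ingredients are borrowed. Small windows for multivariate Prony problems appear in [10, 11], and our decoder resembles the multistage decoding of cascaded Reed–Solomon codes [12]. We count zero patterns by the methods of Rónyai, Babai, and Ganapathy [13] and of Heintz [14]. Haviv and Regev [15] also combine counting with a union bound, for Fourier-sparse Boolean functions. The result for prime grids uses Tao's uncertainty principle [16] and a pigeonhole argument over supports, as in [17].

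#### 1.3.2. Magnetic Resonance Imaging Application

The results quantify the cost of not knowing the transform. For a known transform and a large image, a suitable mask of order $(s/n)\log n$ points gives exact uniqueness. For an unknown transform, every mask needs order $s/\sqrt n$ points merely to bring the ambiguity below half a k-space line.

This cost is caused by stripes that cross the entire field of view. If the object is surrounded by a thin empty margin, then order $(s/n)\log N$ random samples determine it exactly.

### 1.4. Organization

Section 2 defines the models and treats a known transform. Section 3 states the upper bounds, which are proved in the Appendix. Section 4 proves the lower bounds, and Section 5 concludes.

## 2. Problem Formulations

### 2.1. Notations

An image is a function $x:\mathbb Z_L^2\to\mathbb C$, extended periodically to $\mathbb Z^2$, and $N=L^2$. Pixels are written $\xi=(j,k)$ and frequencies $\omega=(u,v)$. With $\zeta=e^{2\pi \mathrm i/L}$ and $e_\omega(\xi)=\zeta^{uj+vk}$, we write $x=\sum_\omega\hat x(\omega)e_\omega$.

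The *spectrum* of $x$ is the support of $\hat x$. A *row* of k-space is a set with fixed $v$, and a *column* is a set with fixed $u$. For a mask $\Omega\subset\mathbb Z_L^2$, the measurements are $F_\Omega x=\hat x|_\Omega$.

The vector $P_\xi x\in\mathbb C^n$ is the $\ell\times\ell$ patch with corner $\xi$, where $n=\ell^2$. As in the MRI setting of [1], all $N$ patches are used, with wrap-around. They form the columns of the matrix $X(x)$. Putting $\phi_\omega=P_0e_\omega$, we have for every $w\in\mathbb C^n$

$$w^TP_\xi x=\sum_\omega \hat x(\omega)\,(w^T\phi_\omega)\,e_\omega(\xi).\tag{2.1}$$

The average sparsity per patch is $\sigma=s/N$. Logarithms are natural. Throughout, we assume

$$4\le n\le K\le N,\qquad 1\le\sigma\le n,\qquad L\ge 2n.$$

### 2.2. Blind Formulations and Their Minimizers

Problem (P1) of [1] is

$$\min_{x,W,B}\ \nu\|F_\Omega x-y\|_2^2+\|WX(x)-B\|_F^2+\lambda Q(W)\quad\text{s.t. }\ \|B\|_0\le s,\ \ \|x\|_2\le C_0,$$

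where $\nu,\lambda>0$ and $Q(W)=\frac12\|W\|_F^2-\log|\det W|$. Problem (P2) drops $Q$ and requires $W$ to be unitary. The associated image models are

$$\begin{aligned}
\mathcal U(s)&=\{x:\ \|WX(x)\|_0\le s\text{ for some unitary }W\},\\
\mathcal D(K,s)&=\{x:\ X(x)=DB\text{ for some }D\in\mathbb C^{n\times K}\text{ and some }B\text{ with }\|B\|_0\le s\}.
\end{aligned}$$

The second model contains the first. It also contains the images sparsified by any invertible transform, and the exact synthesis model of [2] with at most $\sigma$ atoms per patch.

**Proposition 2.1.** *Let $x\in\mathcal U(s)$, $\|x\|_2\le C_0$, and $y=F_\Omega x$. The images occurring in global minimizers of (P1), or of (P2), are exactly the $x'\in\mathcal U(s)$ with $F_\Omega x'=y$ and $\|x'\|_2\le C_0$.*

*Proof.* Writing $Q$ in terms of singular values gives $Q(W)\ge n/2$, with equality exactly for unitary $W$. As observed in [1], $x$ attains the resulting lower bound on either objective. A feasible triple is therefore optimal if and only if both residuals vanish and its transform is unitary. ∎

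**Definition 2.2.** The ambiguity of $\Omega$ for a model $\mathcal M$ is

$$\max\{\|\hat x-\hat x'\|_0:\ x,x'\in\mathcal M,\ F_\Omega x=F_\Omega x'\}.$$

We denote it by $\alpha_U(\Omega)$ for $\mathcal U(s)$ and by $\alpha_D(\Omega)$ for $\mathcal D(K,s)$.

The models are invariant under scaling. Thus $\alpha_U$ is the worst-case number of wrong k-space values in a global minimizer of (P1) or (P2) on exact data. Since $\alpha_U\le\alpha_D$, we prove upper bounds for $\alpha_D$ and lower bounds for $\alpha_U$.

### 2.3. The Case of a Known Transform

The next proposition serves as a benchmark. It uses the familiar hyperbolic cross (cf. [10, 11]).

**Proposition 2.3.** *For each invertible $W$, some mask with at most $(2s/n)(1+\log n)+2n^{3/2}L$ points has ambiguity zero for the model $\{x:\|WX(x)\|_0\le s\}$.*

*Proof.* Put $\kappa=2s/n$. We may assume $\kappa<N$, since otherwise the full mask works. Sample the cross $\{0\le u,v<L:(u+1)(v+1)\le\kappa\}$, which has at most $\kappa(1+\log(N/\kappa))$ points. For each row $w^T$ of $W$, also sample the zeros of $\omega\mapsto w^T\phi_\omega$. This function is a nonzero polynomial of degree below $\ell$ in each of $\zeta^u$ and $\zeta^v$, so it has at most $2\ell L$ zeros.

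Let $z$ be the difference of two model images with equal samples. For some row $w^T$, the image $b(\xi)=w^TP_\xi z$ has at most $\kappa$ nonzeros. By (2.1), $\hat b$ vanishes on the cross.

Suppose that $b$ has $R\ge1$ nonzero slices $b(\cdot,k)$, the sparsest of which has $c$ nonzeros. Then $cR\le\kappa$, so $\hat b$ vanishes on $[0,c)\times[0,R)$. Solving a Vandermonde system in $v$ and then one in $u$ shows that the sparsest slice is zero, a contradiction. Hence $b=0$. By (2.1), $\hat z$ is supported on the sampled zeros of $w^T\phi_\omega$, and so $z=0$. ∎

## 3. Ambiguity Results

### 3.1. Preliminaries

A *random mask of mean size* $m\le N$ contains each frequency independently with probability $\theta=m/N$. Adding samples cannot increase the ambiguity. Our upper bounds therefore also apply to variable density masks whose density is everywhere at least $\theta$.

An *exponential sum* is a function $j\mapsto\sum_{u\in\mathbb Z_L}\gamma_u\zeta^{uj}$, and its *terms* are those with $\gamma_u\ne0$. We use four standard facts.

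- **(F1)** A nonzero exponential sum with at most $r$ terms cannot vanish at $r$ consecutive integers (Vandermonde).
- **(F2)** If $L$ is prime, such a sum has at most $r-1$ zeros in $\mathbb Z_L$ [16].
- **(F3)** A positive integer $T$ has at most $e^{3\sqrt T}$ partitions.
- **(F4)** If $Y$ is an irreducible complex affine variety and $H$ is an affine subspace, the degrees of the irreducible components of $Y\cap H$ sum to at most $\deg Y$ (Bézout's inequality [14]).

### 3.2. Main Results

The first theorem describes the three sampling regimes.

**Theorem 3.1.** *There are absolute constants $C,c>0$ such that, for a random mask $\Omega$ of mean size $m$, each of the following holds with probability at least $1-N^{-10}$.*

*(a) If $K\le N^{1/20}$ and $C\frac sn\log K\le m\le300\frac sn\log N$, then*
$$\alpha_D(\Omega)\le Ne^{-cmn/s}.$$

*(b) If $m\ge300\frac sn\log N$, then*
$$\alpha_D(\Omega)\le120\,\frac{s\log N}{m\sqrt n}\,L+\frac{n^2K}\sigma.$$

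*(c) If $m\ge300\frac s{\sqrt n}\log N$, then*
$$\alpha_D(\Omega)\le \frac{n^{3/2}K}\sigma.$$

The images and dictionaries may be chosen after the mask is drawn. Part (a) covers a fixed patch size and a fixed undersampling factor as $N\to\infty$. Parts (b) and (c) require $n/\sigma$ and $\sqrt n/\sigma$, respectively, to be at least of order $\log N$.

A small amount of spatial information removes the ambiguity left in part (b).

**Theorem 3.2.** *Let $m\ge300\frac sn\log N$, and let $\beta\ge n\sqrt{K/\sigma}$ be an integer. With probability at least $1-N^{-10}$, the following holds. If $x,x'\in\mathcal D(K,s)$ have the same samples, and coincide on $\beta$ consecutive pixel rows and on $\beta$ consecutive pixel columns, then $x=x'$.*

Because of wrap-around, a margin of width $\lceil\beta/2\rceil$ around the image supplies these rows and columns. The proof of Proposition 2.1 is unaffected by a support constraint, so we obtain the following corollary.

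**Corollary 3.3.** *Add to (P1) or (P2) the constraint that the image vanishes on a margin of width $n^{3/2}$, and let $m\ge300\frac sn\log N$. With probability at least $1-N^{-10}$, every feasible $x\in\mathcal U(s)$ is the only image occurring in a global minimizer for the data $F_\Omega x$.*

Without spatial information, the final ambiguity depends on the arithmetic of $L$.

**Theorem 3.4.** *Put $r=\lfloor2\sigma\rfloor$ and $\delta=1-2\sigma/(r+1)$. Let $L$ be a prime with $L\ge2n^{3/2}K(2K)^r/\delta$, and let $m\ge300\frac s{\sqrt n}\log N$. Then $\alpha_D(\Omega)\le\lfloor2\sigma\rfloor$ with probability at least $1-N^{-10}$.*

For fixed $\sigma$, the hypotheses allow $m=o(N)$ with $n$ and $K$ polylogarithmic in $N$. If $\sigma$ is an integer and at least $2\sigma$ frequencies are unsampled, Proposition 4.3 below shows that the ambiguity is then exactly $2\sigma$.

## 4. Examples and Lower Bounds

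### 4.1. Stripes

Consider an image

$$z(j,k)=\sum_{v\in V}f_v(j)\zeta^{vk},\qquad |V|=r\le\ell,$$

where all the $f_v$ are supported on one set of $t$ values of $j$. A patch consists of $\ell$ segments with constant $j$. Each segment lies in the span of the $r$ vectors $(\zeta^{vk})_{0\le k<\ell}$.

Apply to every segment one unitary matrix that maps this span into $r$ coordinates. Counted over all patches, at most $t\ell L$ segments are nonzero. Therefore

$$z\in\mathcal U(rt\ell L).\tag{4.1}$$

When the transform is unknown, $V$ can be placed wherever the mask is thinnest.

**Proposition 4.1.** *Every mask with $m$ points, $L\le m\le N/4$, satisfies*
$$\alpha_U(\Omega)\ge\frac L2\min\Big\{\sqrt n,\ \Big\lfloor\frac s{3m\sqrt n}\Big\rfloor\Big\}.$$

*Proof.* Let $r$ be the minimum above, and let $V$ index the $r$ least sampled rows. Since $r\le L/2$, each of these rows has at most $2m/L$ samples. Put $t=\lfloor2m/L\rfloor+1\le3m/L$.

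For each $v\in V$, choose a nonzero $f_v$ supported on $[0,t)$ whose Fourier transform vanishes at the samples in row $v$. This transform is a polynomial of degree below $t$ in $\zeta^{-u}$, so it has at least $L-t+1\ge L/2$ nonzero values. By (4.1), $z\in\mathcal U(s)$, and $z$ has the same samples as the zero image. ∎

The construction already applies with the parameters of [1], namely $L=512$, $\ell=6$, and $s=0.055\,nN$. Under fourfold undersampling, some row has at most $128$ samples. Taking $r=1$ and $t=129$ shows that every such mask has ambiguity at least $384$.

### 4.2. Combs

Dirac combs are the classical reason for a logarithm in Fourier sampling [18, 19]. Here they act at both thresholds.

**Proposition 4.2.** *Let $L$ be a power of two, and let $\Omega$ be random with mean size $m\le N/2$. Put $\mu=Ne^{-4mn/s}$. Then $\alpha_U(\Omega)\ge\mu/2$ with probability at least $1-e^{-\mu/(16n)}$. If $\sigma\le\sqrt n$, the same holds with $\mu=Le^{-4m\sqrt n/s}$.*

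*Proof.* Let $q$ be the power of two in $[n/\sigma,2n/\sigma)$. Partition k-space into the $N/q$ cosets $\{(u+iL/q,v):0\le i<q\}$. The mask misses these cosets independently, each with probability $(1-\theta)^q\ge e^{-4mn/s}$. By Chernoff's bound, it misses at least $\mu/(2q)$ of them, except with probability $e^{-\mu/(8q)}\le e^{-\mu/(16n)}$.

Let $\hat z$ be the indicator of the union of the missed cosets. Then $z(j,k)=0$ unless $q$ divides $j$. Hence $\|X(z)\|_0\le nN/q\le s$, which proves the first claim.

For the second, take the power of two $q\in[\ell/\sigma,2\ell/\sigma)$, use only the $L/q$ cosets in the row $v=0$, and apply (4.1) with $r=1$ and $t=L/q$. ∎

Suppose also that $K\le N^{1/20}$. With high probability, the ambiguity is at least $N^{3/4}/2$ when $m\le\frac1{16}\frac sn\log N$, and at least $N^{1/4}/2$ when $m\le\frac1{16}\frac s{\sqrt n}\log N$. Thus the thresholds in Theorem 3.1(b) and (c) are optimal up to constants.

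The threshold in Corollary 3.3 is optimal as well. When $m\le\frac1{16}\frac sn\log N$, the missed cosets span a subspace of $\mathcal U(s)\cap\ker F_\Omega$ of dimension at least $N^{3/4}/(4n)$. The margin imposes at most $4n^{3/2}L$ linear conditions, which is fewer.

### 4.3. Sinusoids and Periodic Images

**Proposition 4.3.** *If a mask omits at least $2\lfloor\sigma\rfloor$ frequencies, then $\alpha_U(\Omega)\ge2\lfloor\sigma\rfloor$. If $\ell$ divides $L$, every mask with $m$ points has $\alpha_U(\Omega)\ge(1-m/N)n$.*

*Proof.* The patches of a sum of $\lfloor\sigma\rfloor$ sinusoids span at most $\lfloor\sigma\rfloor$ dimensions, so the sum lies in $\mathcal U(s)$. Two such sums with disjoint, unsampled spectra give the first claim.

For the second, some coset of the subgroup $(L/\ell)\mathbb Z_L^2$ has at least $(1-m/N)n$ unsampled points. Let $\hat x=\pm1$ on this coset and $\hat x=0$ elsewhere. The $n$ vectors $\phi_\omega$ of the coset are orthogonal and have equal norms. It follows that two patches of $x$ are parallel if their corners agree modulo $\ell$, and orthogonal otherwise. So $x\in\mathcal U(N)$ for every choice of signs, and the unsampled signs can all be reversed. ∎

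The second claim shows that Theorem 3.4 needs an arithmetic hypothesis on $L$.

## 5. Conclusions

We bounded the number of k-space values left undetermined by patch-based blind compressed sensing, uniformly over images and dictionaries. For random masks, the behavior changes at $(s/n)\log N$ and at $(s/\sqrt n)\log N$ samples. An empty margin gives exact uniqueness at the first of these.

The results concern exact sparsity, noiseless data, and global minimizers. They provide neither stability nor an efficient reconstruction algorithm. The constants in the upper bounds are too large to certify experiments with $6\times6$ patches. In the middle regime, a factor $\log N$ separates the upper and lower bounds. Closing this gap and extending the analysis to three-dimensional patches are left for future work.

## Appendix A. Proofs of the Main Results

If $x,x'\in\mathcal D(K,s)$, concatenating their dictionaries shows that $z=x-x'\in\mathcal D(2K,2s)$. Equal samples mean that the spectrum $E$ of $z$ is disjoint from $\Omega$.

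We assume $z\ne0$. Let $T=|E|$, let $c_v$ be the number of points of $E$ in row $v$, and let $\rho$ be the total number of rows and columns that meet $E$. Then $\rho\le2\min(T,L)$. We write

$$z(j,k)=\sum_vg_v(j)\zeta^{vk},\qquad g_v(j)=\sum_u\hat z(u,v)\zeta^{uj},\tag{A.1}$$

so that $g_v$ has $c_v$ terms. A *tile* is an $\ell\times\ell$ square with corner in $\ell\mathbb Z^2$.

The proof proceeds in the following order.

1. The spectrum can be decoded from a window of $4T$ pixels by zero tests.
2. Consequently, few spectra arise from the model, and a random mask meets all the large ones.
3. This gives Theorem 3.1(b) and (c), Theorem 3.2, and Theorem 3.4.
4. A finer count for dense spectra gives Theorem 3.1(a).

### A.1. Counting Spectra

A *zero-test procedure* on inputs $p\in\mathbb C^d$ asks a bounded number of questions of the form "is $f(p)=0$?". Each polynomial $f$, and the decision to stop, depend only on the previous answers. The *cost* is the largest sum of degrees along a run. The first lemma is the argument of [13], applied to adaptive questions.

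**Lemma A.1.** *A zero-test procedure of cost at most $H$ produces at most $(H+1)^d$ different answer sequences.*

*Proof.* For each sequence $\pi$ that occurs, choose an input $p_\pi$ producing it. Let $f_\pi$ be the product of the polynomials answered "no", so that $f_\pi(p_\pi)\ne0$.

Order the sequences lexicographically, with "yes" first. If $\pi'<\pi$, the polynomial tested at their first disagreement divides $f_\pi$ and vanishes at $p_{\pi'}$. Hence the matrix $(f_\pi(p_{\pi'}))$ is triangular with nonzero diagonal. The $f_\pi$ are thus linearly independent polynomials of degree at most $H$ in $d$ variables. ∎

The next lemma expresses Prony's method in this language.

**Lemma A.2.** *For $0\le r\le L$, there is a zero-test procedure of cost at most $2N$ that takes $y(0),\dots,y(2r-1)$ and returns an exponential sum. Given the answers, the coefficients of the output are linear in $y$. If $y$ samples an exponential sum with at most $r$ terms, that sum is returned.*

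*Proof.* Let $H_c=(y(i+j))_{0\le i,j<c}$. Test the determinants to find the largest $c\le r$ with $\det H_c\ne0$, and return zero if there is none. Define $a_0,\dots,a_c$ by

$$a_c=1,\qquad\sum_{j=0}^ca_j\,y(i+j)=0\quad(0\le i<c).\tag{A.2}$$

By Cramer's rule, $\det H_c\cdot\sum_ja_j\zeta^{uj}$ is a polynomial of degree at most $c$ in $y$. Test it for each $u$, and let $S$ be the set of $u$ for which it vanishes. Then $|S|\le c$. Return the exponential sum with frequencies in $S$ that matches the first $|S|$ samples. The cost is at most $r^2+rL\le2N$.

Suppose that $y$ samples a sum with exactly $c'\le r$ terms. Then $H_c=V^T\operatorname{diag}(\gamma)V$ for a $c'\times c$ Vandermonde matrix $V$. This is nonsingular for $c=c'$ and singular for $c>c'$, so the procedure selects $c=c'$. The monic polynomial whose roots are the true nodes $\zeta^u$ solves (A.2). Hence $S$ and the output are correct. ∎

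Now put

$$R_j=\#\{v:c_v>j/2\},\qquad\Lambda=\{(j,k):0\le j<L,\ 0\le k<2R_j\}.$$

These depend only on the partition of $T$ formed by the nonzero $c_v$, and not on which row has which count.

**Lemma A.3.** *The window $\Lambda$ has at most $4T$ points, and the number $\tau$ of tiles that meet it satisfies*
$$\tau\le4T/n+2\rho/\ell+2.$$
*Moreover, there is a zero-test procedure of cost at most $5N^2$, depending only on the partition, whose answers on the input $z|_\Lambda$ determine $E$.*

*Proof.* Row $v$ contributes to at most $2c_v$ of the numbers $R_j$, so $|\Lambda|\le4T$. The width of $\Lambda$ is at most $2\max_vc_v$ and its height is $2R_0$. These sum to at most $2\rho$, so at most $2\rho/\ell+2$ tiles along the two axes meet $\Lambda$. If any other tile meets $\Lambda$, its translate by $(-\ell,-\ell)$ lies inside $\Lambda$, because $R_j$ is nonincreasing. There are at most $|\Lambda|/n$ such tiles.

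We compute the values $g_v(j)$ for $j=0,1,\dots,L-1$ in turn, by prediction and correction.

*Prediction.* For each $v$, apply Lemma A.2 with $r=\lfloor j/2\rfloor$ to the values of $g_v$ already computed. Evaluate the output at $j$ and call the result $\tilde g_v(j)$. It equals $g_v(j)$ whenever $c_v\le j/2$, so at most $R_j$ predictions are wrong.

*Correction.* By (A.1), the function
$$k\mapsto z(j,k)-\sum_v\tilde g_v(j)\zeta^{vk}$$
is an exponential sum with at most $R_j$ terms. Its values for $0\le k<2R_j$ are available from $z|_\Lambda$. Lemma A.2 returns its coefficients $g_v(j)-\tilde g_v(j)$.

These steps can be run on any input, and every computed value is linear in the input once the preceding answers are fixed. At the end, $N$ linear tests decide which $\hat z(u,v)$ vanish. The cost is at most $L(L+1)\cdot2N+N\le5N^2$. ∎

The patch model enters in the following lemma.

**Lemma A.4.** *Put $\Phi=\sigma T/n+\sigma\rho/\ell+nK$. At most $N^{49\Phi}$ sets with given parameters $(T,\rho)$ are spectra of images in $\mathcal D(2K,2s)$.*

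*Proof.* Since $\sqrt T\le(T/n+n)/2\le\Phi/2$, fact (F3) leaves at most $N^\Phi$ partitions. Fix one that occurs, and with it $\Lambda$ and $\tau$.

Let $X(z)=DB$ with $\|B\|_0\le2s$. Translating $z$ does not change its spectrum. Under a uniformly random translation, each tile shows a uniformly random patch, whose code has at most $2\sigma$ nonzeros on average. We may therefore assume that the codes of the $\tau$ tiles have at most $2\sigma\tau$ nonzeros in total. By Lemma A.3 and $4\sigma\le nK$,

$$2\sigma\tau+2nK\le8\Phi.$$

There are $2K\tau\le8N^2$ possible positions for these nonzeros, and hence at most $(8N^2+1)^{8\Phi}\le N^{24\Phi}$ choices of support. Fix one.

Each entry of $z|_\Lambda$ is now a fixed polynomial of degree at most two in at most $8\Phi$ parameters, namely the entries of $D$ and the nonzero code entries. We give different tiles separate parameters even if they coincide modulo $L$, which only enlarges the family.

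Substituting these polynomials into Lemma A.3 gives a procedure of cost at most $10N^2$. By Lemma A.1, it has at most $(10N^2+1)^{8\Phi}\le N^{24\Phi}$ answer sequences. Multiplying the three counts proves the lemma. ∎

**Lemma A.5.** *Put $\eta=50(s/m)\log N$. With probability at least $1-N^{-10}$, every nonzero $z\in\mathcal D(2K,2s)$ with $F_\Omega z=0$ satisfies*

$$T\le\eta\Big(\frac Tn+\frac\rho\ell+\frac{nK}\sigma\Big).\tag{A.3}$$

*Proof.* A pair $(T,\rho)$ violates (A.3) exactly when $\theta T>50\Phi\log N$. The mask misses a fixed set of size $T$ with probability at most $e^{-\theta T}$. By Lemma A.4, each violating pair contributes a failure probability of at most $N^{-\Phi}\le N^{-16}$. There are at most $N^2$ pairs. ∎

### A.2. Proofs of Theorem 3.1(b), (c) and Theorems 3.2 and 3.4

We work on the event of Lemma A.5.

*Proof of Theorem 3.1(b).* Here $\eta\le n/6$ and $\rho\le2L$. Thus (A.3) gives $T\le\frac65\eta\,(2L/\ell+nK/\sigma)$, which implies the stated bound. ∎

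*Proof of Theorem 3.1(c).* Here $\eta\le\ell/6$ and $\rho\le2T$. Thus (A.3) gives $T\le T/2+\ell nK/(6\sigma)$, so $T\le n^{3/2}K/(3\sigma)$. ∎

*Proof of Theorem 3.2.* Suppose that $z=x-x'\ne0$. There are $\beta$ consecutive values of $j$ for which $z(j,\cdot)=0$, and every $g_v$ vanishes at these values. By (F1), each row that meets $E$ contains more than $\beta$ of its points. The same holds for columns. Consequently,

$$T>\beta^2\qquad\text{and}\qquad\rho\le2T/\beta\le2T/\ell.$$

Since $\eta\le n/6$, inequality (A.3) gives $T\le T/2+n^2K/(6\sigma)$. Hence $T<\beta^2$, a contradiction. ∎

*Proof of Theorem 3.4.* By Theorem 3.1(c), $T\le n^{3/2}K$.

We first note that any nonzero image with at most $T$ frequencies has fewer than $2TL$ zero pixels. Write it as in (A.1) and choose a nonzero $g_v$. By (F2), $g_v$ vanishes at fewer than $T$ values of $j$. For every other $j$, fact (F2) applied in the variable $k$ gives fewer than $T$ zeros.

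At most $2s/(r+1)$ patches of $z$ have codes with more than $r$ nonzeros. So at least $\delta N$ patches lie in the span of some $r$ columns of the concatenated dictionary. There are at most $(2K)^r$ such spans. One of them, say $Y$, contains $P_\xi z$ for at least $\delta N/(2K)^r\ge2TL$ positions $\xi$.

Let $w$ satisfy $w^TY=0$. By (2.1), the image $\xi\mapsto w^TP_\xi z$ has at most $T$ frequencies. It has at least $2TL$ zeros, so it vanishes identically. Hence $w^T\phi_\omega=0$ for all $\omega\in E$. Since $w$ was arbitrary, $\phi_\omega\in Y$ for all $\omega\in E$.

Finally, any $\ell$ distinct frequencies have linearly independent vectors $\phi_\omega$. Indeed, one of them can be separated from the others by a product of $\ell-1$ factors of the form $\zeta^u-\zeta^{u'}$ or $\zeta^v-\zeta^{v'}$, and such a product equals $w^T\phi_\omega$ for some $w$. The hypothesis on $m\le N$ implies $\ell\ge r+1$. Since $\dim Y\le r$, we conclude that $T\le r$. ∎

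### A.3. Proof of Theorem 3.1(a)

Lemma A.1 costs a power of $N$ for each parameter. For dense spectra, we avoid this loss by keeping the solution of (A.2) as a separate variable.

**Lemma A.6.** *Let the $t\times t$ matrix $M(p)$ and the vector $y(p)$ have polynomial entries of degree at most two in $p\in\mathbb C^d$. Let $f_1,\dots,f_{t'}$ be affine forms on $\mathbb C^t$, where $t,t'\le N$. As $p$ ranges over $\{\det M(p)\ne0\}$, the set*
$$\{i:\ f_i(M(p)^{-1}y(p))=0\}$$
*takes at most $2^d\binom{N+d}d^2$ values.*

*Proof.* Assume that $\det M$ is not identically zero. Embed $\mathbb C^d\times\mathbb C^t$ by all monomials in $(p,a)$ of degree at most two in $p$ and at most one in $a$. The image is an affine chart of a Segre–Veronese variety, of degree $2^d\binom{t+d}d$. In this embedding, the equations $M(p)a=y(p)$ and $f_i(a)=0$ are affine-linear.

The graph of $p\mapsto M(p)^{-1}y(p)$ is irreducible of dimension $d$, and it is open in $\{M(p)a=y(p)\}$. Its closure $\Gamma$ is therefore a component of that set. By (F4), $\deg\Gamma\le2^d\binom{t+d}d$.

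Given a point of the graph, start with $Y=\Gamma$ and examine $f_1,f_2,\dots$ in order. Whenever $f_i$ vanishes at the point but not on all of $Y$, replace $Y$ by a component of $Y\cap\{f_i=0\}$ through the point. Each replacement lowers the dimension, so there are at most $d$ of them. The final $Y$ determines the zero pattern, because $f_i$ vanishes at the point exactly when it vanishes on this $Y$.

There are at most $\sum_{r\le d}\binom Nr\le\binom{N+d}d$ choices for the indices at which replacements occur. For each choice, repeated use of (F4) leaves at most $\deg\Gamma$ possibilities for the final $Y$. ∎

*Proof of Theorem 3.1(a).* Put $\chi=mn/s$ and $\epsilon=e^{-c\chi}$. We take $c\le1/6000$, so that $\epsilon\ge N^{-1/20}$. It suffices to show that, with the stated probability, $\Omega$ meets every spectrum $E$ of size $T\ge\epsilon N$ that arises from $\mathcal D(2K,2s)$. Below, $C_1,C_2\ge1$ are absolute constants.

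There are at most $(L+1)^L$ vectors $(c_v)$ of row counts. Fix one with $T\ge\epsilon N$.

*Step 1: selecting part of the spectrum.* Let $A(t)=\sum_v\min(c_v,t)$. Choose an integer $h\ge0$ that maximizes $2^{-h/2}A(2^h)$, and write $A=A(2^h)$. Since $A(t)=T$ for $t\ge L$, we have $2^h<2L$ and $2^{-h/2}A\ge T/\sqrt{2L}$. Combining the latter with $A\le2^hL$ gives

$$A\ge\frac{T^2}{2N}\ge\frac{\epsilon^2N}2,\qquad\text{and hence}\qquad\frac An\ge\frac{N^{0.85}}2.\tag{A.4}$$

Let $E'$ be the part of $E$ in the rows with $c_v\le2^{h+1}$. A row-by-row comparison and the choice of $h$ give

$$|E'|\ge2A(2^h)-A(2^{h+1})\ge(2-\sqrt2)A\ge A/2.\tag{A.5}$$

We will count the possible sets $E'$.

*Step 2: windows and parameters.* For $0\le i\le h+1$, say that row $v$ has *level* $i$ if $2^{i-1}<c_v\le2^i$. Define

$$V_i=\{v:c_v>2^{i-1}\},\qquad \Lambda_i=[0,2^{i+1})\times[0,|V_i|).$$

Then $|\Lambda_i|\le4A(2^i)\le4A\,2^{(i-h)/2}$, and $\Lambda_i$ is covered by $\tau_i\le|\Lambda_i|/n+10L$ tiles.

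Introduce the weights $\kappa_i=2^{(h+1-i)/4}$. A geometric series gives $\sum_i\kappa_i\tau_i=O(A/n+L^{5/4})$. Also, $\kappa_0nK=O(L^{1/4}N^{0.1})$. By (A.4), both quantities are $O(A/n)$, so

$$2nK\kappa_0+2\sigma\sum_i\kappa_i\tau_i\le\Delta:=C_1\sigma A/n.$$

Let $s_i$ be the number of nonzero code entries in the tiles covering $\Lambda_i$. Averaging over translations of $z$, we may assume that $\sum_i\kappa_is_i\le2\sigma\sum_i\kappa_i\tau_i$. Since the weights decrease,

$$d_i:=2nK+s_0+\dots+s_i\le\Delta/\kappa_i.\tag{A.6}$$

In all, there are at most $\Delta$ nonzeros among at most $K\Delta$ positions, so their support can be chosen in at most $(eK)^\Delta$ ways. Fix it, and give separate parameters to each tile of each window. The entries of $z$ on $\Lambda_0,\dots,\Lambda_i$ are then fixed polynomials of degree at most two in the first $d_i$ parameters.

*Step 3: counting one level at a time.* Suppose that the points of $E$ in rows of level below $i$ have been fixed. Suppose also that the coefficients of the corresponding $g_v$ are fixed polynomials of degree at most two in the first $d_i$ parameters.

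Subtract these rows from (A.1) on $\Lambda_i$, and solve the Vandermonde system with nodes $\zeta^v$, $v\in V_i$. This expresses $g_v(j)$, for $v\in V_i$ and $0\le j<2^{i+1}$, by polynomials of the same kind.

For each row of level $i$, these values determine the nonsingular system (A.2) with $y=g_v$ and $c=c_v$. The points of $E$ in that row are the $u$ for which $\sum_ja_j\zeta^{uj}=0$. Stack the systems of all rows of level $i$. There are at most $N$ unknowns and at most $N$ affine forms, so Lemma A.6 leaves at most

$$2^{d_i}\binom{N+d_i}{d_i}^2\le\exp\big(3d_i+2d_i\log(1+N/d_i)\big)$$

possibilities for the points of level $i$. Once these are fixed, their coefficients are linear in the values $g_v(j)$, and the induction continues.

The last exponent is increasing in $d_i$. By (A.6) and the geometric growth of the weights, the exponents sum to $O(\Delta\log(2+N/\Delta))$. By (A.4), $N/\Delta\le2n/\epsilon^2$. Including the choice of support, the number of possible sets $E'$ is therefore at most

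$$\exp\Big(C_2\frac{\sigma A}n\log\frac K\epsilon\Big).$$

*Step 4: the union bound.* By (A.5), the mask misses a given $E'$ with probability at most $e^{-\theta A/2}=e^{-\chi\sigma A/(2n)}$. Choose $C\ge8C_2$ and $c\le1/(8C_2)$. Then $C_2\log(K/\epsilon)\le\chi/4$. For the fixed row counts, the failure probability is thus at most

$$e^{-\chi\sigma A/(4n)}\le e^{-N^{0.85}/8}.$$

Since $N\ge K^{20}\ge2^{40}$, multiplying by $(L+1)^L$ leaves less than $N^{-10}$. ∎
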